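\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Counting Proof of the Closest Point Bound for Distribution Regression with Doubling Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Ramazanli's paper on distribution regression: under a doubling measure of dimension $d$, the closest of $m$ samples lies at expected distance $\mathcal{O}(m^{-1/d})$ from a fixed target.
First, we bound a power of this distance by the probability that new draws come closer than all $m$ samples.
Then, we bound that probability by symmetry and apply Jensen's inequality.
The proof has no tail estimate and no series or integral to evaluate.
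It covers every $d>0$, and for $d\geq 1$ it gives the bound $(m+1)^{-1/d}$.
\end{abstract}

\section{Introduction}

In distribution regression, as formulated by P\'oczos et al.\ \cite{poczos}, the covariates are probability distributions $P_1,\ldots,P_m$, drawn independently from a meta distribution $\Psi$ and seen only through samples.
From their labels we want to predict the value $f(P)$ of a regression function at a new distribution $P$.

Ramazanli \cite{ramazanli} predicts with the label of a single $P_i$ that appears close to $P$.
The relevant quantity is therefore
\begin{align*}
    R=\min_{1\leq i\leq m}\|P-P_i\|,
\end{align*}
and Theorem 1 of \cite{ramazanli} states that $\EX[R]\in\mathcal{O}(m^{-1/d})$ when $\Psi$ has doubling dimension $d$.
The proof there assumes $d\geq1$ and gives the constant $1+2/(e-2)\approx3.78$.

In this paper, we ask how likely one more draw from $\Psi$ is to come strictly closer to $P$ than all the earlier ones.
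Given the earlier draws, it has to land in a ball of radius $R$, which has mass at least $R^d$.
On the other hand, each of the $m+1$ draws has the same chance of being strictly the closest.
For $d\geq1$ this gives
\begin{align*}
    (\EX[R])^d\leq\EX[R^d]\leq\mathbb{P}(\text{new draw is closer})\leq\frac{1}{m+1},
\end{align*}
which is the whole argument.
Taking $\lceil 1/d\rceil$ new draws in place of one covers all $d>0$.

\section{Related work:}

Kpotufe \cite{kpotufe} analyzed nearest neighbor regression under doubling measures, and P\'oczos et al.\ \cite{poczos} carried this assumption over to meta distributions.
Ramazanli \cite{ramazanli} bounds $\EX[R]$ by cutting the range of $R$ into dyadic shells, comparing two infinite series in a separate lemma, and estimating the resulting series in two pieces.
Gao et al.\ \cite{gao} also use dyadic shells, in the harder setting of dependent samples.

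The rate $m^{-1/d}$ is older than \cite{ramazanli}, and shorter proofs of it are known.
The simplest one we know integrates the tail:
\begin{align}
    \EX[R]&=\int_0^1\mathbb{P}(R>t)\,dt\leq\int_0^1(1-t^d)^m\,dt\notag\\
    &\leq\int_0^\infty e^{-mt^d}\,dt=\Gamma(1+1/d)\,m^{-1/d}.\label{eq:tail}
\end{align}
This method is standard; Singh and P\'oczos \cite[Sections 4--5]{singh} use a version of it for general neighbors and moments.
A second route transforms the distances into uniform order statistics and estimates their moments, as in Portier et al.\ \cite[Lemma 3]{portier}.
A bound with the constant of \eqref{eq:tail} is stated for metric spaces by Leluc et al.\ \cite[Lemma 3]{leluc}.

The symmetry we use is classical.
Adding extra points and counting ranks is the folklore way to find the integer moments of the smallest of $m$ uniform variables.
The same distribution-free facts underlie tolerance limits \cite{wilks} and conformal prediction \cite{shafer}.
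For nearest neighbors, Khosravi et al.\ \cite[Lemma 10]{khosravi} apply rank symmetry to the masses of balls around a fixed target.
Biau and Devroye \cite[Chapter 2]{biau} bound the nearest neighbor distance by exchanging the target with the sample points, which requires a random target and a packing argument in Euclidean space.
Our contribution is limited to the observation that the rank count, applied directly to the distances, proves the theorem of \cite{ramazanli} for a fixed target and every $d>0$.

\section{Preliminaries:}

Let $\Psi$ be a Borel probability measure on a metric space.
As in \cite{ramazanli}, we write $\|x-y\|$ for the distance and $B(s,r)$ for the ball with center $s$ and radius $r$.
Balls may be taken open or closed.

\begin{defn}\label{def:doubling}
$\Psi$ is a \textbf{doubling measure} of dimension $d>0$ if, for all $s$ in its support, $r>0$ and $0<\epsilon<1$,
\begin{align*}
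    \Psi(B(s,\epsilon r))\geq\epsilon^d\,\Psi(B(s,r)).
\end{align*}
\end{defn}

We also keep the standing assumption of \cite{ramazanli} that $\Psi(B(s,1))=1$.
Then a draw $\omega\sim\Psi$ satisfies $\|s-\omega\|\leq1$ almost surely, and
\begin{align}\label{eq:mass}
    \mathbb{P}(\|s-\omega\|<t)\geq t^d\qquad(0\leq t\leq1).
\end{align}
This is trivial for $t=0$.
For $t>0$, the left side is at least $\Psi(B(s,\epsilon))\geq\epsilon^d$ for every $0<\epsilon<t$.
We use nothing else about $\Psi$, and in particular it may have atoms.

\section{Main Results}

We first recall how the theorem enters the method of \cite{ramazanli}, and then state and prove it.\\[1.5ex]
\textbf{Problem setup:} The function $f$ is $L$-Lipschitz, and $f(P)$ is wanted to accuracy $\epsilon$.
The algorithm of \cite{ramazanli} draws $P_1,P_2,\ldots$ and forms estimates $\widehat{P},\widehat{P}_1,\widehat{P}_2,\ldots$ from samples.
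It returns $f(P_i)$ for the first $i$ with $\|\widehat{P}-\widehat{P}_i\|\leq3\eta$, where $\eta=\epsilon/(9L)$.
Suppose that the estimates of $P,P_1,\ldots,P_m$ are accurate to within $\eta$, and that $R\leq\eta$.
By the triangle inequality, the algorithm then stops within $m$ draws, with error at most $5L\eta<\epsilon$.
The theorem controls $R$, with $s$ in the role of $P$.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a doubling measure of dimension $d>0$, and fix $s$ in its support with $\Psi(B(s,1))=1$.
Let $\omega_1,\ldots,\omega_m$ be $m\geq1$ independent draws from $\Psi$, and put $k=\lceil1/d\rceil$.
Then
\begin{align*}
    \EX\Big[\min_{1\leq i\leq m}\|s-\omega_i\|\Big]\leq\Big(\frac{k}{m+k}\Big)^{1/d}\in\mathcal{O}\big(m^{-1/d}\big).
\end{align*}
In particular, for $d\geq1$ the bound is $(m+1)^{-1/d}$.
\end{theorem}

\begin{proof}
Write $R$ for the minimum.
Draw $k$ more points independently from $\Psi$, and let $A$ be the event that all of them lie at distance less than $R$ from $s$.
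Given $\omega_1,\ldots,\omega_m$, each new point does so with probability at least $R^d$, by \eqref{eq:mass}.
Hence $\mathbb{P}(A)\geq\EX[R^{kd}]$.

Among the $m+k$ draws, at most one set of $k$ can be strictly closer to $s$ than all the others.
By symmetry, every set of $k$ draws has the same probability of being so, namely $\mathbb{P}(A)$.
Hence $\mathbb{P}(A)\leq1/\binom{m+k}{k}$.

Since $kd\geq1$, Jensen's inequality gives
\begin{align*}
    (\EX[R])^{kd}&\leq\EX[R^{kd}]\leq\binom{m+k}{k}^{-1}\\
    &=\prod_{j=1}^{k}\frac{j}{m+j}\leq\Big(\frac{k}{m+k}\Big)^{k}.
\end{align*}
Raising to the power $1/(kd)$ proves the theorem.
\end{proof}

The bound does not depend on $s$, so it also holds when $s$ is drawn from $\Psi$ independently of the sample.
If Definition \ref{def:doubling} is relaxed by writing $(\epsilon/c)^d$ for $\epsilon^d$, as in \cite{poczos}, then $R^d$ becomes $(R/c)^d$ in the proof and the bound is multiplied by $c$.

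For $d=1$ the bound is attained.
Take the uniform measure on a circle of length $2$ with the arc length distance, so that $\Psi(B(s,r))=\min(r,1)$.
Here $k=1$, equality holds in \eqref{eq:mass}, and ties have probability zero.
Every step of the proof is then an equality, and $\EX[R]=1/(m+1)$.

\section{Conclusion}

The closest point bound of \cite{ramazanli} follows from estimating the probability of one event in two ways and applying Jensen's inequality.
This removes the dyadic shells, the auxiliary lemma and the series estimates of the original proof.
It also lowers the constant from about $3.78$ to $1$ for $d\geq1$, and includes the range $0<d<1$.

The tail argument \eqref{eq:tail} is also brief, and its leading constant is smaller when $d\neq1$.
The gain over it is in the tools needed.
That argument uses the tail formula for the mean, a bound on the law of the minimum at every radius, an exponential estimate, and a change of variables in an improper integral.
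The proof above replaces these with Jensen's inequality and a finite count.
In the range $d\geq1$ treated in \cite{ramazanli}, the count says only that at most one of $m+1$ numbers is strictly the smallest.

\end{document}
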